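# Capping the Binding: Worst-Case Regret Against Free Beliefs at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The negative ELBO of a weight belief is its predictive log scores, plus its prior KL, plus a sum of Jensen gaps called the *binding*. Under misspecification the binding can cost many nats per observation. We show that it can be capped at any depth, for Gaussian beliefs and for log-concave beliefs that are independent across units. The network need only read its weights through $U$ linear queries. We replace the weight vector by an ensemble and predict with a distribution fitted to it. The ELBO of this model adds to the exact predictive scores an inflated prior KL and at most a constant per observation, which depends on neither the data, the likelihood, nor the activations.

On every sequence of $N$ observations, the resulting posterior predictive has log loss at most $2\sqrt{UNK}+4K$ above that of every Gaussian belief that is independent across units and has prior KL at most $K$. For full covariances the bound is $\sqrt{U(U+3)NK}+(U+3)K$. In the worst case over networks, both leading constants are optimal as $N\to\infty$ and $K/N\to0$. For log-concave beliefs independent across units the worst-case regret has order $(UN)^{3/5}K^{2/5}$ when $K\le UN$, and for unrestricted beliefs it is infinite. For i.i.d. data we also obtain a Hellinger oracle inequality for predictive-score training with an increased KL weight. The results are statistical: they concern exact posteriors and global minimisers.

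## 1 Introduction

A posterior need not give the best predictive that its model can express (Masegosa, 2020; Morningstar et al., 2022). Procházka (2026) traces the loss to one term. For a belief $q$ with prior $\pi$ and predictive $m_q$,

$$
-\mathrm{ELBO}(q)=S(q)+\mathrm{KL}(q\|\pi)+B(q),\qquad S(q):=\sum_{n=1}^N-\log m_q(y_n\mid x_n), \tag{1}
$$

where the binding $B(q)\ge0$ penalises the dispersion of $q$. That paper prices the binding for a Gaussian last-layer belief, as the difference in population risk between the posterior-seeking belief and the best *free* belief. Its treatment of deeper layers is exploratory and uses moment matching.

A population price leaves three questions open: *whether* the best free belief can be matched from finitely many observations, *how much* matching it costs, and *what changes* below the last layer. Known bounds for predictive-score training assume a bounded or smoothed log loss, or a uniform law of large numbers for it (Section 5). The price, however, is largest when the likelihood is much sharper than the data, and there the loss range is large as well.

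We keep posterior inference and change the parameter it acts on. The new parameter is an ensemble of $\nu$ weight vectors, and its likelihood is the predictive of a distribution fitted to the ensemble. The negative ELBO of this model, at $\nu$ independent copies of $q$, is at most

$$
S(q)+\nu\,\mathrm{KL}(q\|\pi)+Nc_\nu . \tag{2}
$$

The binding in (1) has become a number that is the same for every belief in the family and every data set, and $c_\nu\to0$. Depth causes no difficulty because the argument fixes all the pre-activations first, and each of them is then a linear function of the weights.

**Contributions.** Multi-sample objectives, the unbiased Gaussian log-density, and the variational bound on the evidence are known. What we add is the following.

**(i)** The cap (2), with exact marginals at any depth, for Gaussian beliefs and for log-concave beliefs independent across units (Theorem 1). The second case needs a density estimator with a one-sided guarantee at every point (Lemma 1).

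**(ii)** The worst-case regret against free beliefs: its leading constant for Gaussian beliefs, its order for these log-concave beliefs, and its divergence for unrestricted ones (Theorem 2).

**(iii)** Oracle inequalities for i.i.d. data, for the ensemble posterior and for the score-trained belief, and a proof that the KL weight must grow for uniform consistency (Theorem 3).

**(iv)** At a last layer with $H$ fixed features and a Gaussian or Poisson likelihood, recovery of the price from a sample nearly linear in $H$, for beliefs with second moment $O(H)$, although the free covariance has $H(H+1)/2$ entries (Theorem 4).

## 2 The Cap on a Network

### 2.1 Networks and Beliefs

**Definition 1 (Network).** The weights are split into finite-dimensional blocks $w_b$. On input $x$ the network computes

$$
z_j=a_j(x,z_1,\dots,z_{j-1})^\top w_{b(j)},\qquad j=1,\dots,U,
$$

where the *queries* $a_j$ are measurable and the schedule $b(j)$ is fixed. The likelihood $p(y\mid x,z)$ is a jointly measurable density in $y$, bounded in $z$ for each $(x,y)$. With $u_b$ the number of queries to block $b$, put

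$$
\bar u:=\max_b u_b,\qquad D:=\sum_b\frac{u_b(u_b+3)}2 .
$$

The boundedness only keeps densities finite and enters no constant. In a feedforward network with any activations, the $z_j$ are the pre-activations. One block per unit gives $\bar u=1$ and $D=2U$, and covers mean-field beliefs. A single block gives $D=U(U+3)/2$ and allows correlation across all layers. A shared weight is queried once per use. The last-layer model is $U=1$, $z=w^\top\psi(x)$. Parameters that carry no belief are fixed in advance.

**Definition 2 (Belief families).** The predictive of a belief is $m_q(y\mid x):=\mathbb E_{w\sim q}\,p(y\mid x,z)$. The family $\mathcal G$ consists of products over blocks of nondegenerate Gaussians. When every $u_b=1$, the family $\mathcal L$ consists of products over blocks of log-concave densities. The prior $\pi$ is any probability law on the weights.

The family $\mathcal L$ is nonparametric. It allows log-gamma marginals and hence negative-binomial predictives, which no Gaussian last-layer belief attains under the Poisson likelihood (Procházka, 2026).

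### 2.2 The Ensemble Model

Throughout, $c$ and $C$ denote positive universal constants. For $\mathcal L$ we need a way to fit a density to $\nu$ numbers that loses little at *every* point, however far into the tails.

**Lemma 1 (A pointwise log-concave estimator).** For each $\nu\ge2$ there is an estimator $\hat g$, mapping $\nu$ real numbers to a probability density, with the following property. If the numbers are i.i.d. from a log-concave density $g$, then for every $z$ with $g(z)>0$,

$$
\mathbb E\log\frac{g(z)}{\hat g(z)}\le C\nu^{-2/3},
$$

and the positive part of the logarithm is integrable.

**Definition 3 (Ensemble model).** The parameter is $W=(w^1,\dots,w^\nu)$, with prior $\pi^{\otimes\nu}$ and likelihood $p_W(y\mid x)$ as follows.

**(a)** *For $\mathcal G$, with $\nu\ge\bar u+3$.* Let $\bar w_b$ be the ensemble mean of block $b$. Then $p_W:=m_{q_W}$, where

$$
q_W:=\bigotimes_b\mathcal N(\bar w_b,\hat\Sigma_b),\qquad \hat\Sigma_b:=\frac1{\nu-u_b-2}\sum_{i=1}^\nu(w_b^i-\bar w_b)(w_b^i-\bar w_b)^\top .
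$$

**(b)** *For $\mathcal L$, with $\nu\ge2$.* Run the forward pass, drawing $z_j$ from the density $\hat g$ fitted to $a_j^\top w^1_{b(j)},\dots,a_j^\top w^\nu_{b(j)}$, or setting $z_j=0$ if $a_j=0$. Then $p_W(y\mid x):=\mathbb E\,p(y\mid x,z)$.

**Theorem 1 (The cap).** Put

$$
c_\nu:=\frac{D}{2(\nu-\bar u-2)}\ \text{ for }\mathcal G,\qquad c_\nu:=CU\nu^{-2/3}\ \text{ for }\mathcal L .
$$

**(a)** For every $q$ in the family and every $(x,y)$ with $m_q(y\mid x)>0$,

$$
\mathbb E_{W\sim q^{\otimes\nu}}\big[-\log p_W(y\mid x)\big]\le-\log m_q(y\mid x)+c_\nu . \tag{3}
$$

**(b)** For every data sequence and every $q$ in the family,

$$
-\log\int\prod_{n=1}^Np_W(y_n\mid x_n)\,\pi^{\otimes\nu}(\mathrm dW)\le S(q)+\nu\,\mathrm{KL}(q\|\pi)+Nc_\nu . \tag{4}
$$

Fitting a distribution is essential. Suppose $p_W$ were the plain average of the $\nu$ likelihoods, as in multi-sample objectives. At a last layer with Gaussian noise $\sigma$, the left side of (3) would be at least $\mathbb E\min_i(y-\psi^\top w^i)^2/(2\sigma^2)+\log\sigma$. For $\psi\ne0$ this diverges as $\sigma\to0$ at every $\nu$, while $-\log m_q$ stays bounded.

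## 3 The Cost of a Free Belief

### 3.1 The Cost

A forecaster sees the past and $x_n$, and issues a density $P_n$ for $y_n$. No probabilistic assumption is made on the data, so chronological and shifting sequences are included.

**Definition 4 (Cost).** Fix the query counts $(u_b)$. For a family $\mathcal Q$ and $K>0$,

$$
\mathrm{Cost}_{\mathcal Q}(N,K):=\sup_{\text{network},\,\pi}\ \inf_{\text{forecaster}}\ \sup_{\text{data},\,q}\Big\{\sum_{n=1}^N-\log P_n(y_n)-S(q)\Big\},
$$

where $q$ ranges over the beliefs in $\mathcal Q$ with $\mathrm{KL}(q\|\pi)\le K$ and $S(q)<\infty$.

**Theorem 2 (The cost of a free belief).**

**(a)** *Gaussian beliefs.* For all $N$ and $K$,

$$
\mathrm{Cost}_{\mathcal G}(N,K)\le\sqrt{2DNK}+(\bar u+3)K .
$$

At fixed query counts, $\mathrm{Cost}_{\mathcal G}(N,K)/\sqrt{2DNK}\to1$ as $N\to\infty$ and $K/N\to0$.

**(b)** *Log-concave beliefs.* If every $u_b=1$ and $K\le UN$, then

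$$
c\,(UN)^{3/5}K^{2/5}\le\mathrm{Cost}_{\mathcal L}(N,K)\le C\,(UN)^{3/5}K^{2/5}.
$$

**(c)** *Unrestricted beliefs.* For the family of all beliefs, the cost is infinite for every $N\ge1$ and $K>0$.

The upper bounds are achieved by the posterior predictive of the ensemble model, with $\nu$ chosen from $N$, $K$ and the query counts.

The lower bounds use a single linear layer with $U$ outputs, a standard Gaussian prior, a sharp Gaussian likelihood, and input dimension proportional to $N$. In the worst case, then, depth adds nothing to the leading cost at given query counts. A particular network may cost less.

### 3.2 What Can Be Trained

Let the data be i.i.d. with conditional density $p^\star$, which need not belong to any model. For conditional densities write

$$
R(m):=\mathbb E_x\mathrm{KL}\big(p^\star(\cdot\mid x)\,\|\,m(\cdot\mid x)\big),\qquad h^2(m,m'):=\mathbb E_x\Big[1-\int\sqrt{m\,m'}\Big].
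$$

Let $\bar P$ be the average of the ensemble model's posterior predictives after $0,1,\dots,N-1$ observations.

**Theorem 3 (Oracle inequalities).** Let $\mathcal Q$ be a subfamily of $\mathcal G$ or of $\mathcal L$, with the corresponding ensemble model and $c_\nu$.

**(a)** *The ensemble posterior.*

$$
\mathbb E\,R(\bar P)\le\inf_{q\in\mathcal Q}\Big\{R(m_q)+\frac{\nu\,\mathrm{KL}(q\|\pi)}N\Big\}+c_\nu .
$$

**(b)** *The score-trained belief.* Every measurable minimiser $\hat q$ of $S(q)+2\nu\,\mathrm{KL}(q\|\pi)$ over $\mathcal Q$ satisfies

$$
\mathbb E\,h^2(p^\star,m_{\hat q})\le\inf_{q\in\mathcal Q}\Big\{R(m_q)+\frac{2\nu\,\mathrm{KL}(q\|\pi)}N\Big\}+2c_\nu .
$$

**(c)** *The weight must grow.* For every $1\le\tau\le N$ there is a last-layer problem, with $\lceil N/\tau\rceil$ features, Gaussian prior and likelihood, and $p^\star=m_\pi$, on which every measurable minimiser of $S(q)+\tau\,\mathrm{KL}(q\|\pi)$ over $\mathcal G$ has $\mathbb E\,h^2(p^\star,m_{\hat q})\ge c/\tau$.

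Part (a) has leading constant one, so it applies when the free family is itself misspecified. Part (b) concerns the usual KL-regularised predictive-score objective, and the ensemble appears only in its proof. For Gaussian beliefs with prior KL at most $K\ll N$, the bound suggests a KL weight of about $\sqrt{2DN/K}$. Deleting $B$ from (1) gives weight one, which by (c) admits no vanishing bound in terms of $K/N$ alone.

## 4 The Last Layer

Let $z=w^\top\psi(x)$ with fixed features $\psi(x)\in\mathbb R^H$ and $\pi=\mathcal N(0,\alpha^{-1}I)$, and let the data be i.i.d. The best free covariance may be singular, and then its prior KL is infinite. For the two likelihoods of Procházka (2026) it can still be matched. Put $\omega(y)=\sigma^{-2}$ for the Gaussian likelihood with fixed noise $\sigma^2$, and $\omega(y)=y+\tfrac14$ for the Poisson likelihood with log link.

**Theorem 4 (Recovering the price).**

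**(a)** Suppose $\Gamma:=\mathbb E[\omega(y)\psi\psi^\top]$ is finite. For $L>0$ put

$$
K:=\tfrac12\big(L+\log\det(I+N\Gamma/\alpha)\big),\qquad\nu:=3+\big\lceil\sqrt{N/K}\,\big\rceil .
$$

Then, for every $q=\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq0$ and $\alpha(\|\mu\|^2+\operatorname{tr}\Sigma)\le L$, the Gaussian ensemble model satisfies

$$
\mathbb E\,R(\bar P)\le R(m_q)+2\sqrt{K/N}+4K/N .
$$

**(b)** Let $\sigma=\alpha=1$ in the Gaussian model, and $2\le H\le N\le H^3$. There is a law of unit-norm features under which every estimator $\hat m$ has

$$
\sup\big\{\mathbb E\,R(\hat m):\ p^\star=m_q,\ q\in\mathcal G,\ \mathrm{KL}(q\|\pi)\le H\big\}\ge c\sqrt{H/N}.
$$

For every feature law, $\bar P$ with $\nu=3+\lceil\sqrt{N/H}\rceil$ makes this supremum at most $6\sqrt{H/N}$.

The log-determinant in (a) is at most $H\log(1+N\operatorname{tr}\Gamma/(\alpha H))$. The scale of the counts or of the noise therefore enters only logarithmically, whereas the price can grow in proportion to the overdispersion. For $L=O(H)$, the advantage of any such free belief is recovered up to $\sqrt{H/N}$ times a logarithmic factor. By (b), the square root cannot be improved in general.

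## 5 Related Work

**Predictive-score training.** Direct loss minimisation (Sheth and Khardon, 2020; Wei et al., 2021) and PPGPR (Jankowiak et al., 2020) use the objective of Theorem 3(b). The risk bounds of Sheth and Khardon require a smoothed or bounded log loss. Wei and Khardon (2022) review them and report overfitting in deep networks. McLatchie et al. (2025) obtain rates for unrestricted beliefs, assuming for the log score that its empirical version converges uniformly. Lau et al. (2026) carry the unrestricted objective to Gaussian processes. Theorem 2 shows that, for regret, restricting the shape of the belief can replace conditions on the loss, and that some restriction is necessary.

**Ensembles.** Passing to several copies of the weights, at the cost of a multiplied KL, is the device of Masegosa (2020) and Morningstar et al. (2022). Related finite-mixture constructions appear in Li and Barron (1999) and McLatchie et al. (2026). The multi-sample objectives average the members' likelihoods. Fitting a Gaussian to samples is instead the idea of synthetic likelihood (Wood, 2010) and, in weight space, of SWAG (Maddox et al., 2019). Our Wishart calculation is the known unbiased estimator of a Gaussian log-density (Ripley, 1996; Ong et al., 2018). Working with pre-activations follows local reparameterisation (Kingma et al., 2015) and Gaussian conditioning on adaptive queries (Bolthausen, 2014). To our knowledge, these have not been combined into a bound such as (3).

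**Regret and density estimation.** Kakade and Ng (2004) bound the regret of Bayesian prediction against a single weight vector, and Theorem 4(a) adapts their smoothing argument. Here the comparator is a belief's predictive, which can beat every weight vector by a constant per observation. The passage to Theorem 3 uses the methods of Yang and Barron (1999) and Zhang (2006). A univariate log-concave density can be estimated at rate $\nu^{-4/5}$ in squared Hellinger distance (Kim and Samworth, 2016). Lemma 1 must hold at a point chosen after $g$, and is closer in spirit to the confidence bands of Walther et al. (2022). Under the Gaussian likelihood the free last layer is random-coefficient regression (Hildreth and Houck, 1968). Baby et al. (2023) study estimation of its mean when the covariance has rank one.

## 6 Conclusion

For Gaussian beliefs, and for log-concave beliefs independent across units, posterior inference over an ensemble matches the best free belief of bounded prior KL, at any depth and on every data sequence. The price of the binding, which is linear in $N$, is replaced by a cost of order $N^{1/2}$ or $N^{3/5}$. Both orders are optimal in the worst case.

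The bounds grow with the number of queries and may be pessimistic for a wide network with a scalar output. They do not cover deterministic parameters fitted on the same data, or moment-matched substitutes for the exact marginals. Efficient computation remains open, as does the cost of log-concave beliefs correlated across units.

## A Background

**The variational inequality.** For probability laws $\rho,\rho_0$ with finite KL, and a function $\Phi$ whose negative part is $\rho$-integrable,

$$
\mathbb E_\rho\Phi-\mathrm{KL}(\rho\|\rho_0)\le\log\mathbb E_{\rho_0}e^\Phi . \tag{5}
$$

**Gaussian samples** (Muirhead, 1982, Chapter 3). Take $\nu\ge u+3$ i.i.d. draws from a Gaussian on $\mathbb R^u$ with covariance $V\succ0$. Their centred scatter matrix $Q$ is a.s. invertible and independent of their mean, and $\mathbb E\,Q^{-1}=V^{-1}/(\nu-u-2)$. The ratio $\det Q/\det V$ is distributed as a product of independent $\chi^2_{\nu-1},\dots,\chi^2_{\nu-u}$ variables. The standard digamma bound gives $\mathbb E\log\chi^2_r\le\log r-1/r$.

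**Log-concave densities.** A nonzero linear functional of a vector with a log-concave density has a log-concave density. On the line, the distribution function $F$ and $1-F$ are then log-concave (Prékopa, 1973). A log-concave density with mean zero and variance one is at most $Ce^{-c|z|}$ (Kim and Samworth, 2016).

**Smoothed counts.** Let $X\sim\mathrm{Bin}(n,P)$ and $\hat P=(X+1)/(n+1)$. Direct summation and the factorial moments give

$$
\mathbb E\,\hat P^{-1}\le P^{-1},\qquad\mathbb E\,\hat P\le P\Big(1+\frac1{nP}\Big),\qquad\mathbb E\,\hat P^3\le P^3\Big(1+\frac2{nP}\Big)^3 . \tag{6}
$$

## B Proofs

The symbols $\lesssim$ and $\asymp$ hide universal constants.

### B.1 The Cap on a Network (Section 2)

**Proof of Lemma 1.** We build a function $G$ that dominates $g$ in expected logarithm and has expected mass close to one, and then normalise it. On samples with ties the estimator is defined arbitrarily.

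*Step 1, a fallback.* Let $\hat g_0$ be the Cauchy density with centre $X_1$ and scale $\Delta=|X_1-X_2|$, where $X_1,X_2$ are the first two draws. We claim that

$$
\mathbb E\log_+\big(g(z)/\hat g_0(z)\big)\le C . \tag{7}
$$

By affine equivariance we may take $g$ to have mean zero and variance one. Then $g(z)\le Ce^{-c|z|}$, and so

$$
\log_+\big(g(z)/\hat g_0(z)\big)\le C+2\log(1+|X_1|+\Delta)+\log_+(1/\Delta).
$$

The expectation is bounded because $X_1-X_2$ has a density bounded by a universal constant. This proves the lemma for bounded $\nu$.

From now on $\nu$ exceeds a large universal constant. Split the remaining draws into a *pilot* sample and a *counting* sample, each of size $n=\lfloor(\nu-2)/2\rfloor$.

*Step 2, the cells.* In the interior of the support put $\eta=\log g$, with right derivative $\eta'$, and $t=\log(F/(1-F))$. Integrating the tangent-line bound on $\eta$ over the side on which the tangent decreases gives

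$$
|\eta'|\le\frac g{\min(F,1-F)}\le\frac g{F(1-F)}=t' .
$$

Also $|(\log F(1-F))'|\le t'$. Hence $g$, $F(1-F)$ and $t'$ each vary by at most a constant factor on any interval over which $t$ increases by at most $3$.

Let $J=\lceil\frac23\log n\rceil$. For $|j|\le J+1$, let $x_j$ be the pilot's empirical quantile at level $1/(1+e^{-j})$. These are distinct order statistics. Let $E$ be the event that $|t(x_j)-j|\le\frac14$ for all such $j$. Every level is at distance at least $cn^{-2/3}$ from $0$ and $1$, so the multiplicative Chernoff bound gives

$$
\mathbb P(E^c)\le CJ\exp(-cn^{1/3}).
$$

Put

$$
d_j=x_{j+1}-x_j,\qquad\varepsilon_j=(ne^{-|j|})^{-1/3}\lesssim n^{-1/9},\qquad s_j=\varepsilon_jd_j .
$$

On $E$, for $-J\le j<J$, we have $d_{j+1}\asymp d_j$, and hence $2s_j<d_{j+1}$. Throughout $[x_j,x_{j+2}]$,

$$
g\asymp e^{-|j|}/d_j,\qquad|\eta'|\lesssim1/d_j . \tag{8}
$$

*Step 3, the estimator.* For $z\in[x_j,x_{j+1})$ with $-J\le j<J$, let $P_1,P_2$ be the masses of $[z,z+s_j)$ and $[z+s_j,z+2s_j)$. Let $\hat P_1,\hat P_2$ be their smoothed counts from the counting sample. On $E$, (8) gives $1/(nP_i)\le C_1\varepsilon_j^2$ for a universal $C_1$. Define

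$$
G(z)=e^{C_1\varepsilon_j^2}\,\hat P_1^{3/2}\hat P_2^{-1/2}/s_j .
$$

For $z\ge x_J$ define

$$
G(z)=9e^{-J}d^{-1}e^{-(z-x_J)/(4d)},\qquad d=d_{J-1}.
$$

For $z<x_{-J}$ use the mirror image, with $d=d_{-J}$. Finally set

$$
\hat g=\frac{G+\hat g_0/n}{\int G+1/n}.
$$

In Steps 4 and 5 we condition on a pilot in $E$.

*Step 4, the interior.* Write $s=s_j$, $a=\eta'(z)$ and $a'=\eta'(z+2s)$. We claim that

$$
g(z)\le P_1^{3/2}P_2^{-1/2}/s\le g(z)\exp\big(\tfrac34s(a-a')+\tfrac1{16}s^2a^2\big). \tag{9}
$$

For the left inequality, let $\tilde\eta$ be the affine function whose exponential has masses $P_1,P_2$ on the two intervals. The concave function $\eta-\tilde\eta$ has a zero inside each interval, so it is nonpositive at $z$. With $\theta=\log(P_1/P_2)$,

$$
g(z)\le e^{\tilde\eta(z)}=\frac{P_1}s\,e^{\theta/2}\,\frac{\theta/2}{\sinh(\theta/2)}\le\frac{P_1}s\,e^{\theta/2}.
$$

For the right inequality, concavity gives $a'r\le\eta(z+r)-\eta(z)\le ar$ for $0\le r\le2s$. Hence

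$$
P_1\le g(z)\,s\,e^{as/2+a^2s^2/24},\qquad P_2\ge g(z)\,s\,e^{3a's/2},
$$

which proves (9).

By (6) and Jensen's inequality, $\mathbb E\log\hat P_1\ge\log P_1$ and $\mathbb E\log\hat P_2\le\log P_2+1/(nP_2)$. With (9) this yields

$$
\mathbb E\log G(z)\ge\log g(z). \tag{10}
$$

The exponent in (9) is bounded, by (8). Cauchy–Schwarz, (6) and (9) therefore give

$$
\mathbb E\,G(z)\le g(z)\Big(1+C\varepsilon_j^2+Cs_j\big(\eta'(z)-\eta'(z+2s_j)\big)\Big).
$$

The difference of derivatives is nonnegative, and its integral over the cell is

$$
\big[\eta(x_j+2s_j)-\eta(x_j)\big]-\big[\eta(x_{j+1}+2s_j)-\eta(x_{j+1})\big]\lesssim\varepsilon_j .
$$

So the expected mass of $G$ on cell $j$ exceeds the mass of $g$ there by at most

$$
Ce^{-|j|}\varepsilon_j^2=Cn^{-2/3}e^{-|j|/3}.
$$

These excesses sum to $O(n^{-2/3})$.

*Step 5, the tails.* Let $z\ge x_J$ with $g(z)>0$, and let $d=d_{J-1}$. On $[z-d,z]$ we have $F\ge\frac12$, and $g/F$ is nonincreasing. Thus $g\ge g(z)/2$ on that interval, and

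$$
g(z)\le2\big(1-F(z-d)\big)/d .
$$

The concave function $\log(1-F)$ is at most $\frac54-J$ at $x_{J-1}$, and drops by at least $\frac14$ across $[x_{J-1},x_J]$. Therefore

$$
1-F(z-d)\le e^{3/2-J}e^{-(z-x_J)/(4d)} .
$$

Since $2e^{3/2}<9$, we obtain $g(z)\le G(z)$. The left tail is symmetric, so (10) holds at every $z$ with $g(z)>0$. The two tails of $G$ have total mass $72e^{-J}\le72n^{-2/3}$.

*Step 6, normalisation.* Given a pilot in $E$, (10) and Jensen's inequality bound $\mathbb E\log(g(z)/\hat g(z))$ by

$$
\log\mathbb E\Big[\int G+1/n\Big]\lesssim n^{-2/3}.
$$

For every pilot, $\int G\le n^C$, because $1/(n+1)\le\hat P_i\le1$ and $d_j/s_j\le n^{1/3}$. Hence always

$$
\log(g/\hat g)\le\log_+(g/\hat g_0)+C\log n .
$$

By (7) the positive part is integrable. Since $\hat g_0$ is independent of the pilot, $E^c$ contributes at most $C\,\mathbb P(E^c)\log n\lesssim n^{-2/3}$. ∎

**Proof of Theorem 1.** Fix $x$ and $q$.

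*Step 1, independent queries.* Append dummy coordinates to each block, independent and standard normal under $q$. If a query lies in the span of the earlier queries to its block, its answer is already determined. In that case query a fresh dummy coordinate instead, discard the result, and continue with the determined answer. This changes neither $m_q$ nor $p_W$.

We may therefore assume that, for every $z\in\mathbb R^U$, the matrix $A_b(z)$ of queries to block $b$ along $z$ has full row rank $u_b$. Write $z_b$ for the corresponding answers.

Let $g$ be the density of $z$ under $q$, and $g_W$ its density in the ensemble's forward pass. Steps 2 and 3 show that these exist and that, whenever $g(z)>0$,

$$
\mathbb E_W\log\frac{g(z)}{g_W(z)}\le c_\nu,\qquad\Lambda(z):=\mathbb E_W\log_+\frac{g(z)}{g_W(z)}<\infty . \tag{11}
$$

*Step 2, Gaussian beliefs.* Let the blocks be independent $\mathcal N(\mu_b,\Sigma_b)$, possibly singular, with every $A_b(z)\Sigma_bA_b(z)^\top$ invertible for almost every $z$. Then $z$ has density

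$$
\prod_b\mathcal N\big(z_b;\,A_b(z)\mu_b,\,A_b(z)\Sigma_bA_b(z)^\top\big). \tag{12}
$$

To see this, induct on $j$. Given $z_{<j}$, the weights have the conditional law they would have if the queries made so far had been fixed in advance. The next query is a function of $z_{<j}$. So $z_j$ has the conditional Gaussian law of that fixed-query problem, and conditioning on $z_j$ preserves the induction hypothesis. This law is nondegenerate for almost every $z_{<j}$. The product of the conditional densities is (12).

Formula (12) applies to $q$. For each $z$, the matrices $A_b(z)\hat\Sigma_bA_b(z)^\top$ are a.s. invertible. By Fubini's theorem, (12) also applies to $q_W$ for almost every $W$.

Now fix $z$ and a block, and write $u=u_b$ and $k=\nu-u-2$. The vectors $A_b(z)w_b^i$ are i.i.d. Gaussian, with mean $m$ and covariance $V\succ0$, say. The fitted mean $\hat m$ and covariance $\hat V$ are independent, and $\mathbb E\,\hat V^{-1}=V^{-1}$. Hence

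$$
\mathbb E\,(z_b-\hat m)^\top\hat V^{-1}(z_b-\hat m)=(z_b-m)^\top V^{-1}(z_b-m)+u/\nu .
$$

All dependence on $z$ and $q$ cancels from the expected log ratio:

$$
\mathbb E\log\frac{\mathcal N(z_b;m,V)}{\mathcal N(z_b;\hat m,\hat V)}=\frac u{2\nu}+\frac12\sum_{i=1}^u\mathbb E\log\frac{\chi^2_{\nu-i}}k\le\frac12\sum_{i=1}^u\log\frac{\nu-i}k\le\frac{u(u+3)}{4k}.
$$

Every term is integrable. Summing over blocks gives (11).

*Step 3, log-concave beliefs.* Each block is queried once, so $g(z)=\prod_jg_j(z_j)$, where $g_j$ is the log-concave density of $a_j(x,z_{<j})^\top w_{b(j)}$. Likewise $g_W(z)=\prod_j\hat g_j(z_j)$. At fixed $z$, the estimator $\hat g_j$ is fitted to $\nu$ i.i.d. draws from $g_j$. Applying Lemma 1 to each factor gives (11).

*Step 4, the likelihood.* Put

$$
m^M=\int_{\Lambda\le M}p(y\mid x,z)\,g(z)\,\mathrm dz,
$$

which increases to $m_q(y\mid x)$ as $M\to\infty$. For large $M$, define the tilted density $\tilde g=p(y\mid x,\cdot)\,g\,\mathbf 1_{\Lambda\le M}/m^M$. It does not depend on $W$. Since $p_W(y\mid x)\ge m^M\,\mathbb E_{\tilde g}[g_W/g]$, Jensen's inequality gives

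$$
-\log p_W(y\mid x)\le-\log m^M+\mathbb E_{\tilde g}\log(g/g_W).
$$

Average over $W$. The two expectations can be exchanged because $\Lambda\le M$ under $\tilde g$. Applying (11) and letting $M\to\infty$ proves (3).

Finally, (4) follows from (3) and (5), with $\rho=q^{\otimes\nu}$, $\rho_0=\pi^{\otimes\nu}$ and $\Phi=\sum_n\log p_W(y_n\mid x_n)$. ∎

### B.2 The Cost of a Free Belief (Section 3)

**Proof of Theorem 2.**

*Upper bounds.* The cumulative loss of the posterior predictive is the left side of (4), so the regret is at most $\nu K+Nc_\nu$. For (a) take $\nu=\bar u+2+\lceil\sqrt{DN/(2K)}\rceil$. For (b) take $\nu=1+\lceil(UN/K)^{3/5}\rceil$.

*The network for the lower bounds.* Let block $b$ have dimension $Nu_b$, let $\pi$ be standard normal, and let $x_n=n$. Each input reads its own $u_b$ coordinates of each block. The observation is $y=z+\sigma\epsilon\in\mathbb R^U$, with $\epsilon$ standard normal and $\sigma\le1$. Write $\varphi$ for the standard normal density in any dimension.

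A forecaster defines a joint density $P$ for $y=(y_1,\dots,y_N)$, and $\mathbb E_{y\sim\varphi}\log(\varphi/P)\ge0$. So for any choice of admissible beliefs $q^y$, its worst-case regret is at least

$$
\mathbb E_{y\sim\varphi}\sum_n\log\frac{m_{q^y}(y_n\mid n)}{\varphi(y_n)} .
$$

In (a) and (b), $q^y$ is a product of densities $g_n$ on the coordinates read by each input. Each $\log g_n$ is either a Gaussian log-density with precision at most $2I$, or $\log\varphi$ plus a sum of $1$-Lipschitz functions of single coordinates. In both cases Jensen's inequality gives

$$
\log m_{q^y}(y_n\mid n)\ge\mathbb E_\epsilon\log g_n(y_n+\sigma\epsilon)\ge\log g_n(y_n)-2U\sigma .
$$

Letting $\sigma\to0$, the cost is at least

$$
\mathbb E_{y\sim\varphi}\sum_n\log\frac{g_n(y_n)}{\varphi(y_n)} . \tag{13}
$$

*(a)* For $z\in\mathbb R^U$, let $T(z)\in\mathbb R^D$ list the $z_i$, the $(z_i^2-1)/\sqrt2$, and the products $z_iz_j$ with $i<j$ in the same block. These are centred and orthonormal under $\varphi$. For small $\theta$, the density $g_\theta\propto\varphi\,e^{\theta^\top T}$ is a product over blocks of Gaussians, with precision at most $2I$. Its log normaliser and $\mathrm{KL}(g_\theta\|\varphi)$ both equal $\frac12\|\theta\|^2+O(\|\theta\|^3)$.

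Fix $\delta>0$ and a large $M$. Put

$$
T_n=T(y_n)\,\mathbf 1\{\|T(y_n)\|\le M\},\qquad D_M=\mathbb E\|T_n\|^2,\qquad t=\frac1{1+\delta}\sqrt{\frac{2K}{ND_M}} .
$$

Then $t\to0$. The event $\sum_n\|T_n\|^2\le(1+\delta)ND_M$ has probability tending to one. On it take $g_n=g_{tT_n}$, and off it take $g_n=\varphi$.

The prior KL is at most $K(1+O(tM))/(1+\delta)$, which is eventually below $K$. On the event, the sum in (13) is eventually at least $(t-t^2)\sum_n\|T_n\|^2$. Since $\|T_n\|\le M$, the expectation (13) is at least

$$
(1-o(1))\,tND_M=\frac{1-o(1)}{1+\delta}\sqrt{2D_MNK}.
$$

Let $\delta\to0$ and $M\to\infty$, so that $D_M\to D$.

*(b)* Put $r=\frac14(K/(UN))^{1/5}\le\frac14$. To each of the $UN$ coordinates, with observed value $y_0$, assign the density

$$
g\propto\varphi\,e^\beta,\qquad\beta(z)=\tfrac12\big(r-|z-y_0|\big)_+^2 .
$$

The function $\log g$ is linear on $[y_0-r,y_0]$ and on $[y_0,y_0+r]$. It has a concave kink at $y_0$ and is differentiable at $y_0\pm r$. Hence $g$ is log-concave.

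We have $0\le e^\beta-1\le r^2$, and $\beta$ is supported on a set of Gaussian mass at most $r$. Therefore

$$
1\le\mathbb E_\varphi e^\beta\le1+r^3,\qquad\mathrm{KL}(g\|\varphi)\le\chi^2(g\|\varphi)\le\mathbb E_\varphi(e^\beta-1)^2\le r^5 .
$$

The total KL is at most $UNr^5\le K$. Each coordinate contributes at least $r^2/2-r^3\ge r^2/4$ to (13). The cost is thus at least $(UN)^{3/5}K^{2/5}/64$.

*(c)* Change only the first coordinate, whose observed value we call $y_0$. For $|y_0|\le1$, the interval $I=[y_0-\sigma,y_0+\sigma]$ has prior mass at least $\sigma/10$. Give that coordinate the belief

$$
(1-\delta)\varphi+\delta\,\varphi(\cdot\mid I),\qquad\delta=\min\{1,\,K/\log(10/\sigma)\}.
$$

By convexity its KL is at most $K$. Its joint predictive density at the data is at least $\delta\varphi(1)/\sigma$ times that of the prior.

For small $\sigma$, the set $\{|y_0|\le1\}$ has prior-predictive mass above $\frac12$. It therefore contains a sequence at which $P$ is at most twice the prior predictive. The regret on that sequence is at least $\log(\delta\varphi(1)/(2\sigma))$, which diverges as $\sigma\to0$. ∎

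**Proof of Theorem 3.** For (a) and (b), fix $q\in\mathcal Q$ with $R(m_q)$ and $\mathrm{KL}(q\|\pi)$ finite.

*(a)* Add $\sum_n\log p^\star(y_n\mid x_n)$ to both sides of (4) and take expectations. This gives

$$
\sum_n\mathbb E\,R(P_n)\le NR(m_q)+\nu\,\mathrm{KL}(q\|\pi)+Nc_\nu .
$$

Convexity of $R$ proves the claim.

*(b)* Put

$$
\Phi(W)=Nh^2(p^\star,p_W)+\frac12\sum_n\log\frac{p_W(y_n\mid x_n)}{p^\star(y_n\mid x_n)} .
$$

For fixed $W$, the expectation of $e^{\Phi(W)}$ over the data is $e^{Nh^2}(1-h^2)^N\le1$. By Fubini's theorem and Jensen's inequality, $\log\int e^\Phi\,\mathrm d\pi^{\otimes\nu}$ has nonpositive expectation.

Apply (5) with $\rho=\hat q^{\otimes\nu}$, and then (3). The latter holds for all beliefs and observations, so it holds for the data-dependent $\hat q$. We obtain

$$
N\,\mathbb E\,\mathbb E_\rho h^2(p^\star,p_W)\le\frac12\,\mathbb E\Big[S(\hat q)+2\nu\,\mathrm{KL}(\hat q\|\pi)+\sum_n\log p^\star(y_n\mid x_n)\Big]+\frac{Nc_\nu}2 .
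$$

By minimality, $\hat q$ may be replaced by $q$ on the right. Hence

$$
2\,\mathbb E\,\mathbb E_\rho h^2(p^\star,p_W)\le R(m_q)+\frac{2\nu\,\mathrm{KL}(q\|\pi)}N+c_\nu .
$$

Integrating (3) against $m_{\hat q}(\cdot\mid x)$ gives $\mathbb E_\rho\mathrm{KL}(m_{\hat q}\|p_W)\le c_\nu$ at every $x$. Thus $2\,\mathbb E_\rho h^2(m_{\hat q},p_W)\le c_\nu$. Add the two bounds and use

$$
h^2(p^\star,m_{\hat q})\le2h^2(p^\star,p_W)+2h^2(p_W,m_{\hat q}).
$$

*(c)* Let $\psi$ be uniform on the coordinate vectors of $\mathbb R^H$, with $H=\lceil N/\tau\rceil$. Take unit noise variance and a standard normal prior, so that $p^\star=\mathcal N(0,2)$. The scores depend only on the coordinate marginals. Given these marginals, the KL is uniquely minimised by their product, so the problem separates over coordinates.

Suppose a coordinate is observed $k\ge1$ times, with average response $\bar y$. Let $\mathcal N(m,V)$ be its fitted predictive, so $V\ge1$. Stationarity in the mean gives

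$$
m=\frac{k\bar y}{k+\tau V}.
$$

If $V\ge4$, the squared Hellinger distance to $\mathcal N(0,2)$ is at least $c$. Otherwise it is at least $c\min(1,m^2)$, and $|m|\ge k|\bar y|/(k+4\tau)$.

The count $k$ is binomial with mean in $[\tau/2,\tau]$. The Paley–Zygmund and Markov inequalities give $\tau/4\le k\le24\tau$ with probability at least $1/24$. Given $k\ge1$, the event $k\bar y^2\ge1$ has constant probability. On both events the squared distance is at least $c/\tau$. Average over the coordinates. ∎

### B.3 The Last Layer (Section 4)

**Proof of Theorem 4.**

*(a)* Put $\Sigma_0=(\alpha I+N\Gamma)^{-1}$ and $q'=\mathcal N(\mu,\Sigma+\Sigma_0)\in\mathcal G$. With $v=\psi^\top\Sigma_0\psi$, we claim that for every $f$,

$$
\mathbb E_{s\sim\mathcal N(0,v)}\,p(y\mid f+s)\ge p(y\mid f)\,e^{-\omega(y)v/2}.
$$

For the Gaussian likelihood this is Jensen's inequality. For the Poisson likelihood, apply (5) with $\rho=\mathcal N(-v/2,v)$. Then $\mathbb E_\rho e^s=1$, the expected log-likelihood is $\log p(y\mid f)-yv/2$, and the KL term is $v/8$.

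Averaging over $f=w^\top\psi$ under $q$ gives

$$
R(m_{q'})\le R(m_q)+\tfrac12\operatorname{tr}(\Sigma_0\Gamma).
$$

Next, $\det(\Sigma+\Sigma_0)\ge\det\Sigma_0$ and $\alpha\operatorname{tr}\Sigma_0-H=-N\operatorname{tr}(\Sigma_0\Gamma)$. The Gaussian KL formula therefore gives

$$
\mathrm{KL}(q'\|\pi)\le K-\tfrac N2\operatorname{tr}(\Sigma_0\Gamma).
$$

Apply Theorem 3(a) to $q'$. Since $\nu\ge1$, the two trace terms have a nonpositive sum. Hence

$$
\mathbb E\,R(\bar P)\le R(m_q)+\frac{\nu K}N+\frac1{\nu-3},
$$

and the stated choice of $\nu$ gives the claim.

*(b)* The upper bound is Theorem 3(a) at the true belief.

For the lower bound put $k=\max\{1,\lfloor\frac12\sqrt{N/H}\rfloor\}$. Then $2k\le H$ and $\frac14\sqrt{N/H}\le k\le\sqrt{N/H}$. On the $H$ coordinates place $\lfloor H/(2k)\rfloor$ disjoint complete bipartite graphs with $k$ vertices on each side. They have $M\ge Hk/4$ edges in total. Let $\psi=(e_i+e_j)/\sqrt2$ for a uniformly random edge $ij$.

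Give the edges independent uniform signs. Call the $k\times k$ sign matrix $s$ of one graph *good* if $\|s\|_{\mathrm{op}}\le8\sqrt k$. Hoeffding's inequality on two $\frac14$-nets of the sphere shows that $s$ fails to be good with probability at most $81^ke^{-8k}<\frac14$.

Put $\varepsilon=1/(16\sqrt k)$. Let $q$ be centred, with covariance block

$$
\begin{pmatrix}I&\varepsilon s\\\varepsilon s^\top&I\end{pmatrix}
$$

on each good graph and the identity elsewhere. All eigenvalues lie in $[\frac12,\frac32]$, so $\mathrm{KL}(q\|\pi)\le H$. At an edge $e$ of a good graph, the true conditional law is $\mathcal N(0,2+\varepsilon s_e)$.

Fix an edge $e$. With probability at least $\frac12$, its graph is good for both values of $s_e$. The two resulting truths then differ only at $e$, where their squared Hellinger distance is at least $c\varepsilon^2$. The KL divergence between the two laws of the sample is at most $N\varepsilon^2/M\le\frac14$. By Pinsker's inequality their total variation distance is below $\frac12$.

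Le Cam's two-point argument now shows that every estimator has expected squared Hellinger error at least $c\varepsilon^2$ at $e$, on average over the signs. Averaging over edges and using $R(\hat m)\ge2h^2(p^\star,\hat m)$ gives a risk of at least $c\varepsilon^2\ge c\sqrt{H/N}/256$. ∎
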